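# Limits on the Gain of a Mixed Energy Supply in Status Updating: A Transition at Blocking Probability 1/3

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies a sensor that sends updates over an i.i.d. blocking channel with feedback, using Bernoulli bursts of harvested energy and a backup supply with a fixed price. Its cost is the average Age of Information (AoI) plus the average backup expense. We bound how far any policy for this mixed supply can improve on the better of the two supplies used alone. If the blocking probability $p$ is at most $1/3$, the better single supply costs at most twice the mixed optimum plus two slots, for every battery size, burst size, harvesting probability and price. The factor two is best possible, and for every $p>1/3$ the bound fails with any additive constant. For fixed $p>1/3$ and burst size $k\to\infty$, the best factor is $2+\frac{p-1/3}{1-p}\frac{\ln k}{k}+O(1/k)$. For every $p$, a factor of ten suffices, with an additive constant that depends only on $p$.

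## I. Introduction

The Age of Information (AoI) measures how old the latest update at a destination is [1]. For a sensor that runs on harvested energy alone, its minimization is well studied. Threshold policies are optimal for a unit battery [2] and for larger batteries [3], [4]. Erasure channels are treated in [5], [6].

Wang, Peng, Chen and Zhou [7], [8] added a paid backup supply and considered a randomly blocked link, motivated in [7] by terahertz communication. For arrivals of one energy unit, they showed that the optimal policy has an AoI threshold at each battery level. They also compared this policy with several heuristics by simulation.

These results leave open how much the second supply is worth. A designer could omit the backup, or omit the harvester, and then optimize the remaining system. To our knowledge, no bound on the resulting loss has been given.

The closest result of this type concerns throughput. Shaviv and Özgür [9] showed that a harvesting transmitter attains at least half of a bound based on its mean energy, and that full Bernoulli recharges are the worst case for their policy. Our extremal examples also use full recharges. However, the mean-energy bound cannot give a factor below four in our problem, so we compare the systems battery level by battery level.

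We work in the model of [7], [8], with bursts of any fixed size $k$. Our contributions are the following.

- For $p\le1/3$, we prove that every mixed policy costs at least half as much as the better single supply, minus one slot (Theorem 1).
- Using large and rare bursts, we construct examples whose gain tends to two for every $p$ and exceeds two when $p>1/3$ (Theorem 2). Thus neither the factor nor the range of $p$ in Theorem 1 can be improved.
- For $p>1/3$, we show that these examples are optimal up to $O(1/k)$. For all $p$, we bound the factor by ten, and by two when $k=1$ (Theorem 3). These bounds allow an additive term $\frac12+\frac1{1-p}$.

## II. System Model and Problem Formulation

### A. System Model Overview

In slot $t$, the sensor observes the AoI $\Delta[t]\ge1$ and the battery level $q[t]\in\{0,\dots,B\}$, starting from $(1,0)$. It then transmits ($a[t]=1$) or idles ($a[t]=0$). A transmission is blocked with probability $p\in(0,1)$ and delivered with probability $s=1-p$. After a delivery $\Delta[t+1]=1$, and otherwise $\Delta[t+1]=\Delta[t]+1$.

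### B. Description of Energy Supply

The harvest $b[t]$ equals $k$ with probability $\lambda\in(0,1]$ and is zero otherwise. All harvests and blocking events are independent. Energy above $B$ is lost, so we may assume $1\le k\le B$. With $x_+=\max\{x,0\}$,
$$q[t+1]=\min\{(q[t]-a[t])_++b[t],\,B\}.$$
A transmission from an empty battery uses the backup and costs $c\ge0$. In the notation of [7], $c=\omega C_r$ and $k=k_1$.

### C. Problem Formulation

The cost of a policy is
$$\limsup_{T\to\infty}\frac1T\,\mathbb E\sum_{t=0}^{T-1}\big(\Delta[t]+c\,a[t]\mathbf 1\{q[t]=0\}\big).$$
We consider its infimum over all causal policies in three systems:

- $J_M$ for the **mixed** system just described;
- $J_H$ for the **harvest-only** system, which may not transmit when $q=0$;
- $J_P$ for the **paid-only** system, which has no harvest, so that $q\equiv0$.

The mixed system can imitate either of the others, so $J_M\le\min\{J_H,J_P\}$. We seek a reverse inequality. Put
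$$\beta=\frac12+\frac1s,\qquad \kappa=\frac{p-1/3}{s},$$
and define the largest gain by
$$\Gamma(p,k)=\sup_{\lambda,\ B\ge k,\ c}\frac{\min\{J_H,J_P\}-\beta}{J_M},\qquad \Gamma(p)=\sup_k\Gamma(p,k).$$
Constants in $O(\cdot)$ depend only on $p$.

## III. Analysis of the Gain

We first bound the optimal costs through test functions and reduce these bounds to two scalar recursions. We then show that the failure of one recursion produces a solution of the other. The lemmas are proved in the Appendix.

### A. Bounds from Test Functions

We use the scaled age $\tau=\lambda\Delta$ and the scaled price $\hat c=\lambda^2c$. Let $\bar q=\min\{q+k,B\}$ and $\underline q=(q-1)_+$. In the paid-only system the only level is $0$, and we set $\bar0=0$. A level is *usable* if transmission is allowed there. Define
$$S(x)=\tfrac12x_+^2,\qquad \Phi(x)=x_+-1+e^{-x_+}.$$
Then $\Phi+\Phi'=x_+$ and $(1-x/3)S(x)\le\Phi(x)\le S(x)$.

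The first lemma adapts the standard verification argument for average-cost Markov decision processes [10]. Primes denote derivatives in $\tau\ge0$.

**Lemma 1.** *Let $J$ be the optimal cost of one of the three systems.*

*(a) Let $V(\tau,q)$ be concave and continuously differentiable in $\tau$. Suppose that*
$$\tau+V'(\tau,q)+V(\tau,\bar q)-V(\tau,q)\ge g \tag{1}$$
*at all levels, and that at usable levels*
$$V(\tau,q)\le\hat c\,\mathbf 1\{q=0\}+sV(0,\underline q)+pV(\tau,\underline q). \tag{2}$$
*Then $\lambda J\ge g$.*

*(b) Let $A(\tau,q)$ be affine and nondecreasing in $\tau$. Let $\tau_q\ge0$ and $\rho_q\in[0,1]$, with $\rho_0=0$ if level $0$ is not usable. Put $V(\tau,q)=A(\tau,q)-\rho_q\Phi(\tau_q-\tau)$. Suppose that*
$$\tau+A'(\tau,q)+A(\tau,\bar q)-A(\tau,q)\le G+\rho_q(\tau-\tau_q) \tag{3}$$
*at all levels, and that at usable levels*
$$A(\tau,q)\ge\hat c\,\mathbf 1\{q=0\}+sV(0,\underline q)+pA(\tau,\underline q). \tag{4}$$
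*Then $\lambda J\le G+\lambda\beta$.*

The paid-only system obeys the familiar square-root law. With $\xi=\sqrt{2\hat c/s}$,
$$\xi\le\lambda J_P\le\xi+\lambda\beta. \tag{5}$$
The lower bound is Lemma 1(a) with $V=-S(\xi-\tau)$.

For the upper bound, transmit whenever $\Delta\ge n$. The time between deliveries has mean $\mu=n+p/s$ and variance $p/s^2$. With $X=\xi/\lambda$, the average cost is $\frac12+\frac\mu2+\frac{X^2+p/s^2}{2\mu}$. Take the least $n\ge1$ with $\mu\ge X$. Then $\max\{X,1/s\}\le\mu\le X+1/s$, so the cost is at most $X+\beta$.

### B. Reduction to Two Recursions

Let $f(y)=y-y^2$. An *$(h,\gamma)$-lower sequence* is a sequence $\gamma\ge y_0\ge\dots\ge y_B>0$ such that $y_{q+1}\ge f(y_q)$ for $q<B$ and
$$y_q\ge h+\sum_{j=q}^{\bar q-1}y_j^2\qquad(0\le q\le B). \tag{6}$$

**Lemma 2.** *Suppose that an $(h,\gamma)$-lower sequence exists and that $2\gamma/\sigma\le\xi$. Then $\lambda J_M\ge2h/\sigma$ in each of the following cases:*

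1. *$\sigma=s$ and the sequence is constant;*
2. *$\sigma=s$, $p\le1/3$ and $y_0\le1/3$;*
3. *$\sigma=s(1+\varepsilon^2)$ with $2\gamma/\sigma\le\varepsilon\le1$.*

For the harvest-only system, let $\theta=1/(1-p^k)$. For $\eta,Z\ge0$, define
$$\Phi_\eta(Z)=\int_0^{\min\{Z,\eta\}}e^{-r}(Z-r)\,dr.$$
This function equals $\Phi$ on $[0,\eta]$ and then continues along the tangent line.

**Lemma 3.** *Suppose that $\eta,G,Z_1,\dots,Z_B\ge0$ satisfy*
$$Z_q\le G+s\sum_{j=q}^{\bar q-1}\Phi_\eta(Z_j)\quad(1\le q\le B),\qquad
\theta+\eta\theta(p-p^k)\le G+s\sum_{j=1}^{k-1}\Phi_\eta(Z_j).$$
*Then $\lambda J_H\le G+\lambda\beta$.*

We mostly take $\eta=1/s$, for which $\theta+\eta\theta(p-p^k)=1/s$. Put $D(z)=\frac{s^2}2\Phi_{1/s}(2z/s)$. A *$\zeta$-upper sequence* is a sequence $z_1,\dots,z_B\ge0$ with
$$z_q\le\zeta+\sum_{j=q}^{\bar q-1}D(z_j)\quad(1\le q\le B),\qquad \frac12\le\zeta+\sum_{j=1}^{k-1}D(z_j). \tag{7}$$
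If one exists, Lemma 3 with $Z_q=2z_q/s$ gives
$$\lambda J_H\le2\zeta/s+\lambda\beta. \tag{8}$$

On $(0,1/2]$ we have $0<D(z)<z$ and $D(z)=z^2-(1+\kappa)z^3+O(z^4)$. Hence
$$\frac1{z-D(z)}-\frac1z=1-\kappa z+O(z^2). \tag{9}$$
The change of sign of $\kappa$ in (9) causes the transition at $p=1/3$.

### C. Comparison of the Recursions

The next lemma is the main step. Its hypotheses involve neither $k$ nor $B$.

**Lemma 4.** *Let $0<\gamma<1/2$, $y^*=f(\gamma)$ and $0<h\le f(y^*)$. Let $0\le\tilde D\le D$, where $\tilde D$ is affine on $[1/2,\infty)$ with slope $m\ge\gamma+y^*$. Let $\varphi:[h,y^*]\to(0,1/2]$ be differentiable, increasing and convex, with $\varphi(y^*)=1/2$ and*
$$\varphi(y)-\varphi(f(y))\le\tilde D(\varphi(y))\quad\text{whenever } y\le y^*,\ f(y)\ge h. \tag{10}$$
*Then there is an $(h,\gamma)$-lower sequence or a $\varphi(h)$-upper sequence.*

We build $\varphi$ from approximate Abel functions, a classical tool for counting the steps of an iteration [11]. Let
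$$N(y)=\frac1y+\ln y+y,\qquad K(z)=\frac1z-\kappa_+\ln z-\alpha z.$$
For $\alpha>0$, both are decreasing on $(0,1/2]$.

**Lemma 5.** *There are $\alpha,\gamma_0>0$, depending only on $p$, with the following property. If $0<2h\le\gamma\le\gamma_0$, then there is an $(h,\gamma)$-lower sequence, or there is a $\zeta$-upper sequence with $0<\zeta\le1/2$ and*
$$K(\zeta)\ge N(h)-N(\gamma)+K(1/2)-1. \tag{11}$$
*For $p\le1/3$, one can take $\alpha=3/8$ and $\gamma_0=0.3$. Moreover, in that case*
$$D(z)\ge\tilde D(z):=\begin{cases}z^2/(1+z/2)^2,&0\le z\le1/2,\\ 0.16+0.512\,(z-1/2),&z\ge1/2.\end{cases} \tag{12}$$

To leading order, (11) reads $1/h\le1/\gamma+1/\zeta$. Here $h$, $\gamma$ and $\zeta$ represent the mixed, paid-only and harvest-only costs, which explains the factor two in our main result.

**Theorem 1.** *If $p\le1/3$, then for all $\lambda$, $k$, $B$ and $c$,*
$$\min\{J_H,J_P\}\le2J_M+\beta\le2J_M+2.$$

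*Proof.* Fix $g>\lambda J_M$. It suffices to show that $\lambda\min\{J_H,J_P\}\le2g+\lambda\beta$. If $\xi\le2g$, this follows from (5).

Assume $\xi>2g$, and put $\gamma=sg$ and $h=\gamma/2$. Since $\lambda J_M<g$, Lemma 2 rules out any $(h,\gamma)$-lower sequence that is constant or has $y_0\le1/3$. By (8), it is enough to find a $\gamma$-upper sequence. There are three cases, and entries not specified below are zero.

**Case 1.** $k=1$.

If $\gamma<1/2$, then $y_q\equiv\gamma$ is a lower sequence, which is impossible. Hence $\gamma\ge1/2$, and the zero sequence satisfies (7).

**Case 2.** $k\ge2$ and $\gamma>0.3$.

If $\gamma\ge0.34$, take $z_1=1/2$. Then (7) holds because $D(1/2)\ge0.16$.

If $\gamma<0.34$ and $B\ge3$, take $z_1=0.6$ and $z_2=0.4$. By (12), $D(z_1)\ge0.2112$ and $D(z_2)\ge1/9$. Thus (7) follows from
$$0.4\le0.3+\tfrac19,\qquad 0.6\le0.3+0.2112+\tfrac19,\qquad 0.5\le0.3+0.2112.$$

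If $\gamma<0.34$ and $B=2$, let $y_0=\min\{\gamma,1/3\}$, $y_1=f(y_0)$ and $y_2=f(y_1)$. Then $y_2\ge\frac23\cdot\frac79\,y_0\ge\gamma/2$. This is a lower sequence with $y_0\le1/3$, so this situation cannot occur.

**Case 3.** $k\ge2$ and $\gamma\le0.3$.

Lemma 5 gives a $\zeta$-upper sequence. By (11),
$$K(\zeta)-K(\gamma)\ge\Big(\frac1\gamma-\ln2-\frac\gamma2\Big)+\frac{13}{16}-\Big(\frac1\gamma-\frac{3\gamma}8\Big)=\frac{13}{16}-\ln2-\frac\gamma8>0.$$
Therefore $\zeta<\gamma$, and the sequence is also a $\gamma$-upper sequence. ∎

## IV. Sharpness and Heavy Blocking

### A. Extremal Examples

Consider the iteration $z_{n+1}=z_n-D(z_n)$ from a point of $(0,1/2]$ that depends only on $p$. It decreases to zero, so (9) gives $1/z_n\sim n$. Summing (9) then gives $1/z_n=n+O(\ln n)$, that is, $z_n=1/n+O(n^{-2}\ln n)$. Summing once more,
$$1/z_n=n-\kappa\ln n+O(1). \tag{13}$$

Define $v_0=1$ and $v_{n+1}=v_n-s\Phi(v_n)$. Then $sv_n/2$ is such an iteration. At $p=0$ the map becomes $v\mapsto1-e^{-v}$, which differs from the full-recharge threshold recursion of [4] only in its constant term.

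**Theorem 2.** *Let $p\in(0,1)$, $B=k$ and $c=s\Phi(v_k)/\lambda^2$. For every constant $C_0$,*
$$\liminf_{\lambda\to0}\frac{\min\{J_H,J_P\}-C_0}{J_M}\ge\frac{\sqrt{2\Phi(v_k)}}{v_{2k}}=2+\kappa\frac{\ln k}k+O\Big(\frac1k\Big).$$
*Consequently, $\Gamma(p)=2$ for $p\le1/3$, and $\Gamma(p)>2$ for $p>1/3$.*

*Proof.* We bound the three costs in turn.

*Harvest-only system.* Let $V(\tau,0)=1+\tau$ and
$$V(\tau,q)=s\big[v_{q-1}-\Phi(v_{q-1}-\tau)\big]+pV(\tau,q-1)\qquad(1\le q\le k).$$
These functions are concave and nondecreasing. By induction $V(0,q)=v_q$, so (2) holds for $q\ge1$.

The inequality $\tau+U'-U\ge0$ holds for $U=1+\tau$ and for $U=v-\Phi(v-\tau)$. It therefore holds for each $V(\cdot,q)$, which is a convex combination of such functions. Since $\bar q=k$ and $V(\tau,k)\ge v_k$, condition (1) holds with $g=v_k$. Hence $\lambda J_H\ge v_k$.

*Paid-only system.* By (5), $\lambda J_P\ge\xi=\sqrt{2\Phi(v_k)}$. Also $v_k(1-v_k/3)\le\xi\le v_k$.

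*Mixed system.* In Lemma 1(b), take $A(\tau,q)=\tau_q=v_{k+q}$, $\rho_q=1$ and $G=v_{2k}$. Then (3) and (4) hold with equality, using $\hat c=s\Phi(v_k)$ at $q=0$. Hence $\lambda J_M\le v_{2k}+\lambda\beta$.

These bounds prove the stated inequality. The expansion follows from (13), since
$$\frac{v_k}{v_{2k}}=\frac{2k-\kappa\ln k+O(1)}{k-\kappa\ln k+O(1)}.$$
Letting $k\to\infty$ gives $\Gamma(p)\ge2$, with equality for $p\le1/3$ by Theorem 1. If $p>1/3$, then $\kappa>0$ and the ratio exceeds two for all large $k$. ∎

### B. Bounds for Larger Blocking Probabilities

**Theorem 3.** *(a) For every $p\in(0,1)$, we have $\Gamma(p,1)\le2$ and $\Gamma(p)\le10$.*

*(b) For fixed $p>1/3$, as $k\to\infty$,*
$$\Gamma(p,k)=2+\kappa\frac{\ln k}k+O\Big(\frac1k\Big).$$

*Proof.* (a) Apply Lemma 2 to the constant sequence $y_q=\gamma=\min\{s\xi/2,1/(2k)\}$ with $h=\gamma/2$. This gives the mean-energy bound
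$$\lambda J_M\ge\tfrac12\min\{\xi,1/(sk)\}, \tag{14}$$
which is trivial if $\xi=0$. In view of (5), it suffices to satisfy Lemma 3 with $G=1/s$ when $k=1$, and with $G\le5/(sk)$ in general.

The choice $\eta=0$, $Z_q=0$ allows $G=\theta$. This equals $1/s$ for $k=1$. Since $\theta\le1/(1-e^{-sk})\le1+1/(sk)$, it also settles the range $sk\le4$.

If $sk>4$, take $\eta=1$ and $Z_1=\theta+\theta(p-p^k)=1+\theta p\le9/4$. Let $Z_{q+1}=Z_q-s\Phi_1(Z_q)$ for $q<k$, let later entries be zero, and put $G=Z_k$. The conditions of Lemma 3 follow by telescoping.

We have $\Phi_1(Z)\ge Z^2/5$ on $[0,1]$ and at $Z=9/4$. Since $\Phi_1$ is affine on $[1,9/4]$, the bound holds there too. Hence $1/Z_{q+1}\ge1/Z_q+s/5$, and $1/G\ge\frac49+\frac{s(k-1)}5\ge\frac{sk}5$.

(b) Theorem 2 gives the lower bound. For the upper bound, let $z_1=1/2$ and $z_{n+1}=z_n-D(z_n)$. The first $k$ terms, followed by zeros, form a $z_k$-upper sequence for every $B\ge k$. If $\lambda J_M\ge z_k/s$, then (8) gives $J_H\le2J_M+\beta$.

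Otherwise choose $g\in(\lambda J_M,z_k/s)$ and put
$$h_0=sg/2,\qquad L=\ln(1/h_0),\qquad \Lambda=2+2\kappa h_0L+Ch_0,$$
where the constant $C=C(p)$ is fixed below. By (13), $h_0<z_k/2=\frac1{2k}+O(k^{-2}\ln k)$. Therefore
$$2\le\Lambda\le2+\kappa\frac{\ln k}k+O\Big(\frac1k\Big).$$
It suffices to prove $\lambda\min\{J_H,J_P\}\le\Lambda g+\lambda\beta$ for large $k$, and then let $g\downarrow\lambda J_M$. By (5), we may assume $\xi>\Lambda g$.

Set $\varepsilon=\Lambda g$, $\sigma=s(1+\varepsilon^2)$, $h=\sigma g/2$ and $\gamma=\Lambda h$. For $k$ large in terms of $p$, we have $\Lambda\le3$, $\varepsilon^2\le h_0\le1/6$, $\gamma\le\gamma_0$ and $\kappa L(\Lambda-2)\le1$. In particular, $1/h\ge1/h_0-1$.

The third case of Lemma 2 rules out an $(h,\gamma)$-lower sequence. Hence Lemma 5 gives a $\zeta$-upper sequence with
$$K(\zeta)\ge\frac{1-1/\Lambda}{h_0}-C_1,$$
where $C_1>0$ depends on $p$ but not on $C$. Since $K(\Lambda h_0)\le1/(\Lambda h_0)+\kappa L$,
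$$K(\zeta)-K(\Lambda h_0)\ge\frac{2\kappa L+C}\Lambda-\kappa L-C_1\ge\frac C3-1-C_1.$$
Taking $C=3C_1+3$ gives $\zeta\le\Lambda h_0$. Now (8) yields $\lambda J_H\le\Lambda g+\lambda\beta$. ∎

In the examples of Theorem 2, $\lambda\min\{J_H,J_P\}\ge(2-o(1))/(sk)$. Thus (14) alone cannot prove a factor below four.

## V. Conclusion

We have bounded the benefit of combining Bernoulli harvesting with a fixed-price backup over an i.i.d. blocking channel. Up to an additive constant, the largest gain over the better single supply is exactly two if and only if $p\le1/3$. For every fixed $p$, the largest gain tends to two as the bursts grow.

Two values remain undetermined. For $p>1/3$, we have shown only that $2<\Gamma(p)\le10$. For unit arrivals, we have proved $\Gamma(p,1)\le2$, but we do not claim that this bound is sharp.

## VI. Appendix

### A. Proof of Lemma 1

Split each slot into two steps. In the first, the action and its outcome lead to a state $(\tau^\circ,q^\circ)$, where $\tau^\circ=0$ after a delivery and $\tau^\circ=\lambda\Delta[t]$ otherwise. In the second, the age becomes $\tau=\tau^\circ+\lambda=\lambda\Delta[t+1]$ and the harvest arrives. The conditional expected change of a function $U$ in the second step is
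$$U(\tau,q^\circ)-U(\tau-\lambda,q^\circ)+\lambda\big[U(\tau,\overline{q^\circ})-U(\tau,q^\circ)\big]. \tag{15}$$

(a) By concavity and (1), expression (15) for $V$ is at least $\lambda(g-\tau)$. Condition (2) controls the first step. Writing $V_t=V(\lambda\Delta[t],q[t])$, every policy therefore satisfies
$$\mathbb E[V_{t+1}-V_t]+\lambda^2\,\mathbb E\big[\Delta[t+1]+c\,a[t]\mathbf 1\{q[t]=0\}\big]\ge\lambda g.$$
By concavity, $V$ is bounded above by an affine function of $\tau$. If the policy has finite average cost, then $\mathbb E\Delta[T]$ is bounded along a subsequence. Sum over $t<T$, divide by $T$, and pass to the limit along this subsequence.

(b) Use the following policy. The sensor becomes *active* at the start of a slot if $\lambda\Delta[t]\ge\tau_{q[t]}$, and it remains active until a delivery. It transmits exactly when it is active at a usable level.

Use the potential $A$ while active and $V$ otherwise. This potential is bounded below, and it does not change on activation. By (4), in the first step its expected change plus the scaled payment is at most zero.

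For the second step, use (3), the bound $V\le A$ at level $\overline{q^\circ}$, the identity $\Phi+\Phi'=x_+$, and the fact that $V'$ is 1-Lipschitz. In either mode, (15) is at most
$$\lambda\big[G-\tau+\lambda/2+\rho_{q^\circ}(\tau-\tau_{q^\circ})_+\big].$$
The last term in brackets is bounded as follows.

- After a delivery it is at most $\lambda$, since $\tau=\lambda$.
- After an idle slot it is at most $\lambda$, since $\tau^\circ<\tau_{q^\circ}$ or $\rho_{q^\circ}=0$.
- After a blocked attempt it is at most $\lambda+\lambda\Delta[t]$.

Blocking is independent of the past, and the ages at deliveries in the first $T$ slots sum to at most $T$. Hence
$$\mathbb E\sum_{t<T,\ \text{blocked}}\Delta[t]=\frac ps\,\mathbb E\sum_{t<T,\ \text{delivered}}\Delta[t]\le\frac psT.$$
Summing over slots gives $\lambda^2J\le\lambda G+\lambda^2(\frac12+1+\frac ps)=\lambda G+\lambda^2\beta$. ∎

### B. Proof of Lemma 2

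Put $g=2h/\sigma$, $Y_q=2y_q/\sigma$, $Y_{B+1}=Y_B$ and $M_q=\sigma Y_q^2/2$. Then $Y_0\le\xi$,
$$Y_q\ge g+\sum_{j=q}^{\bar q-1}M_j,\qquad\text{and}\qquad 0\le d_q:=Y_q-Y_{q+1}\le M_q.$$
We apply Lemma 1(a) to $V(\tau,q)=-\sum_{j<q}M_j-W_q(\tau)$, where $W_q$ is convex and $0\le W_q(\tau)\le S(Y_q-\tau)$. Condition (2) holds at level $0$ because $sW_0(0)\le s\xi^2/2=\hat c$. The remaining conditions follow from
$$\tau-W_q'+W_q-W_{\bar q}\ge Y_q, \tag{16}$$
$$pW_q(\tau)-W_{q+1}(\tau)\le M_q-sW_q(0)\qquad(q<B). \tag{17}$$
Below we write $x=Y_{q+1}-\tau$.

**Cases 1 and 3.** Take $W_q(\tau)=S(Y_q-\tau)$. Then $\tau-W_q'=\max\{\tau,Y_q\}$ and $W_q\ge W_{\bar q}$, which gives (16). The left side of (17) is
$$pS(x+d_q)-S(x)\le\frac{p\,d_q^2}{2s}.$$
In Case 1, this bound and the right side of (17) are both zero. In Case 3, $d_q\le sY_q^2$ and $Y_q\le\varepsilon$. The bound is then at most $s\varepsilon^2Y_q^2/2=M_q-sW_q(0)$.

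**Case 2.** Let $\delta=S-\Phi$. Since $\delta'=\Phi$, this function is convex and nondecreasing, and $\delta+\delta'=S$. Take
$$W_q(\tau)=\Phi(Y_q-\tau)+\delta(Y_{q+1}-\tau)\le S(Y_q-\tau).$$
Then $\tau-W_q'+W_q=\max\{\tau,Y_q\}+S(x)$ and $W_{\bar q}(\tau)\le S(x)$. This gives (16).

Here $Y_q\le1$ and $Y_{q+1}\ge Y_q/2$, and $\Phi\ge\frac23S$ on $(-\infty,1]$. The left side of (17) is therefore at most
$$\tfrac13S(x+d_q)-\tfrac23S(x)\le d_q^2/3.$$
The right side equals
$$s\int_{Y_{q+1}}^{Y_q}\Phi\ \ge\ \frac{s\,d_q}9\big(Y_q^2+Y_qY_{q+1}+Y_{q+1}^2\big)\ \ge\ \frac{s\,d_qY_q^2}6=\frac{d_qM_q}3\ \ge\ \frac{d_q^2}3.$$
This proves (17). ∎

### C. Proof of Lemma 3

Put $u_q=\theta p^q$, $w_q=u_q-u_{\bar q}$ and $\rho_q=1-w_q$. Then $\rho_0=0$ and $0\le w_q\le p^q\le u_q$. Define
$$\tau_0=0,\qquad \tau_q=\frac{(Z_q-\eta w_q-u_q)_+}{\rho_q}\quad(q\ge1),$$
$$M_q=s\rho_q\Phi(\tau_q),\qquad A(\tau,q)=u_q\tau-\sum_{j<q}M_j.$$
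Then (4) holds with equality for $q\ge1$, and (3) is equivalent to
$$u_q+\rho_q\tau_q\le R_q:=G+\sum_{j=q}^{\bar q-1}M_j. \tag{18}$$

For $q\ge1$,
$$\rho_q\Phi(\tau_q)=\max_{x\ge0}\int_0^xe^{-r}(Z_q-\eta w_q-u_q-\rho_qr)\,dr.$$
Choose $x=\min\{Z_q,\eta\}$. For $r\le\eta$, the expression in parentheses is at least $Z_q-r-u_q(1+\eta-r)$. Since $\int_0^\eta e^{-r}(1+\eta-r)\,dr=\eta$, we obtain
$$M_q\ge s\Phi_\eta(Z_q)-s\eta u_q.$$
Sum this bound using $su_j=u_j-u_{j+1}$. The hypotheses then give $R_0\ge\theta$, and $R_q\ge Z_q-\eta w_q$ for $q\ge1$.

Thus (18) holds at $q=0$. For $q\ge1$, its left side is $\max\{u_q,Z_q-\eta w_q\}$, so it remains to show $R_q\ge u_q$. This follows by induction. If (18) holds at $q$, then $\Phi(\tau_q)\le\tau_q$ gives
$$R_{q+1}\ge R_q-M_q\ge R_q-\rho_q\tau_q\ge u_q\ge u_{q+1}.$$
Lemma 1(b) now applies. ∎

### D. Proof of Lemma 4

We try to build a lower sequence from the full battery downward. Set $y_B=h$. For $q=B-1,B-2,\dots,0$, put
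$$P_q=h+\sum_{j=q+1}^{\bar q-1}y_j^2.$$
If $P_q>y^*$, stop. Otherwise let $y_q\in(0,\gamma]$ solve $f(y_q)=P_q$, so that (6) holds with equality.

The difference $y_{q+1}-P_q$ equals $y_{q+k}^2$ if $q+k<B$, and zero otherwise. By downward induction, $f(y_{q+1})\le P_q\le y_{q+1}$, and hence $y_q\ge y_{q+1}\ge f(y_q)$. If the construction never stops, it produces an $(h,\gamma)$-lower sequence.

Suppose that it stops at $q=r$. Put $y^{**}=f(y^*)$ and $\ell=\varphi'(y^{**})$. By convexity and (10) at $y^*$,
$$\varphi(x)\ge\tfrac12-\tilde D(\tfrac12)+\ell(x-y^{**})\qquad(h\le x\le y^*). \tag{19}$$
For $r<j<B$, let $e_j=y_j^2-(y^*)^2$ and define
$$z_j=\begin{cases}\varphi(y_j),&y_j\le y^*,\\ \frac12+\ell e_j/m,&y_j>y^*.\end{cases}$$
In the second case, $\tilde D(z_j)=\tilde D(\frac12)+\ell e_j$.

First we show that
$$z_j-\tilde D(z_j)\le\varphi(P_j). \tag{20}$$
For $y_j\le y^*$, this is (10). For $y_j>y^*$, the bound $m\ge y_j+y^*$ gives $e_j/m\le y_j-y^*$. Since $y_j-y^*-e_j=P_j-y^{**}$, inequality (20) follows from (19).

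Next we show that, for $r\le q<B$,
$$\varphi(\min\{P_q,y^*\})\le\varphi(h)+\sum_{j=q+1}^{\bar q-1}\tilde D(z_j). \tag{21}$$
For $q<j\le\bar q$, let $F_j=\min\{y^*,\,h+\sum_{i=j}^{\bar q-1}y_i^2\}$. Then $F_{\bar q}=h$ and $F_{q+1}=\min\{P_q,y^*\}$. For $q<j<\bar q$, we have $0\le L_j:=F_j-F_{j+1}\le y_j^2$. Also $F_j\le y_j$, because $\bar j\ge\bar q$.

By convexity, moving an interval to the right cannot decrease the increment of $\varphi$ over it. If $y_j\le y^*$, this and (10) give
$$\varphi(F_j)-\varphi(F_{j+1})\le\varphi(y_j)-\varphi(y_j-y_j^2)\le\tilde D(z_j).$$
If $y_j>y^*$, this and (19) give
$$\varphi(F_j)-\varphi(F_{j+1})\le\tfrac12-\varphi(y^*-L_j)\le\tilde D(\tfrac12)+\ell e_j=\tilde D(z_j).$$
Summing over $j$ proves (21).

Finally, consider the sequence $z_{r+1},\dots,z_{B-1}$, padded at the end with zeros to length $B$. Since $0\le\tilde D\le D$, inequalities (20) and (21) give the first condition in (7) with $\zeta=\varphi(h)$. At $q=r$, the left side of (21) is $1/2$, which gives the second condition. ∎

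### E. Proof of Lemma 5

We first choose $\tilde D\le D$ and $\alpha$ such that
$$K(z-\tilde D(z))\ge K(z)+1\qquad(0<z\le1/2). \tag{22}$$

**Case 1.** $p\le1/3$.

The function $\Psi(x)=18x^2/(6+x)^2$ satisfies $\Psi(0)=0$ and $\Psi+\Psi'=x-x^4/(6+x)^3\le\Phi+\Phi'$ for $x\ge0$. Hence $\Phi\ge\Psi$. Since $s\ge2/3$, for $z\le1/2$ we get
$$D(z)\ge\frac{z^2}{(1+z/(3s))^2}\ge\frac{z^2}{(1+z/2)^2}.$$
Beyond $1/2$, the slope of $D$ is $s(1-e^{-1/s})\ge\frac23(1-e^{-3/2})>0.512$. This proves (12).

With this $\tilde D$ and $\alpha=3/8$,
$$K(z-\tilde D(z))-K(z)=\frac1{1+z^2/4}+\frac{3z^2}{8(1+z/2)^2}.$$
This is at least one when $1-2z+z^2/4\ge0$, which holds for $z\le1/2$.

**Case 2.** $p>1/3$.

Take $\tilde D=D$. By (9), and since $-\kappa\ln(1-D(z)/z)=\kappa z+O(z^2)$,
$$K(z-D(z))-K(z)=1+O(z^2)+\alpha D(z).$$
The error term does not depend on $\alpha$, and $D(z)/z^2$ is bounded away from zero on $(0,1/2]$. Thus (22) holds for large $\alpha$.

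*Construction of $\varphi$.* In both cases, let $\gamma\le0.3$, so that $y^*\le0.21$. For $0<y\le1/3$,
$$N(f(y))-N(y)=\frac1{1-y}+\ln(1-y)-y^2\le1-\frac{y^2}2+\frac{y^3}{1-y}\le1. \tag{23}$$
Define the smooth increasing map $\varphi:(0,y^*]\to(0,1/2]$ by
$$K(\varphi(y))-K(1/2)=N(y)-N(y^*). \tag{24}$$
Write $z=\varphi(y)$. By (22) and (23), $K(\varphi(f(y)))\le K(z)+1\le K(z-\tilde D(z))$. Since $K$ is decreasing, (10) follows.

*Convexity.* Put
$$\chi(y)=-\frac1{N'(y)}=\frac{y^2}{1-y-y^2},\qquad \psi(z)=-\frac1{K'(z)}=\frac{z^2}{1+\kappa_+z+\alpha z^2}.$$
Then $\varphi'=\psi(z)/\chi(y)$ and $\varphi''=\varphi'\,(\psi'(z)-\chi'(y))/\chi(y)$. For $y\le1/4$ and $z\le1/2$,
$$\frac2{\chi'(y)}=\frac{(1-y-y^2)^2}{y(1-y/2)}\ge\frac1y-2,\qquad
\frac2{\psi'(z)}=\frac{(1+\kappa_+z+\alpha z^2)^2}{z(1+\kappa_+z/2)}\le\frac1z+C_2.$$
Here $C_2$ depends only on $p$, and $C_2=1/2$ works in Case 1.

The function $N(y)-1/y$ is increasing and $K(z)-1/z$ is decreasing. So (24) gives $1/y-1/z\ge1/y^*-2$. Consequently $\psi'(z)\ge\chi'(y)$, and $\varphi$ is convex, whenever $1/y^*\ge4+C_2$.

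*Application of Lemma 4.* We need $1/y^*\ge4+C_2$ and $\gamma+y^*\le m$. In Case 1, both hold for all $\gamma\le0.3$, because $1/0.21>4.5$ and $0.51<0.512$. In Case 2, both hold once $\gamma_0\le0.3$ is small enough. Finally, $f(y^*)\ge0.7\cdot0.79\,\gamma\ge\gamma/2\ge h$.

Lemma 4 now gives an $(h,\gamma)$-lower sequence, or a $\zeta$-upper sequence with $\zeta=\varphi(h)$. By (23), $N(y^*)\le N(\gamma)+1$, so (24) at $y=h$ yields (11). ∎
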